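# How Wrong After R Rounds? The Exact Price of Limited Communication in Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated update that contracts quickly must, in the worst case, settle away from the global minimizer. Wang (2026) found the exact trade-off for updates that use one communication round and a shared positive spectral filter. We find it for every number $R$ of rounds, allowing control variates, momentum, and changing filters. For client curvatures in $[\mu,L]$ and conditioning at most $\chi$, the smallest worst-case bias per unit heterogeneity is $(\kappa_R-\chi)/(2\sqrt{\mu L\kappa_R\chi})$. Here $\kappa_R$ is explicit, and $\kappa_1=L/\mu$ recovers the earlier theorem. A Peaceman–Rachford method with a varying penalty attains this value on all smooth strongly convex objectives. We also determine the exact minimax distance to the minimizer after $R$ rounds, given bounds on initial distance and heterogeneity. That lower bound covers adaptive, randomized, and client-dependent algorithms. Both results hold for any prescribed client weights of at most one half.

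## 1 Introduction

Local computation lets clients make more progress between communication rounds, but each client makes that progress on its own objective. Client $i$ holds a $\mu$-strongly convex, $L$-smooth function $f_i$ with weight $p_i$. The goal is the minimizer $x_*$ of $F=\sum_i p_if_i$, and client disagreement is measured by $\zeta_*^2=\sum_ip_i\|\nabla f_i(x_*)\|^2$.

The cost of this disagreement is known exactly for one-round updates. Wang (2026) considers quadratic clients with Hessians $H_i$ and directions $\sum_ip_iq(H_i)\nabla f_i(x)$, where $q$ is a positive filter. Among filters with surrogate condition number at most $\chi$, the least worst-case fixed-point bias at $\zeta_*\le1$ is $(L-\mu\chi)/(2\mu L\sqrt\chi)$. That theorem excludes control variates, memory, and changing or client-dependent filters. It also lets the adversary choose the weights, and it leaves finite-time and communication optimality open.

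We ask what is unavoidable when an update may use $R$ rounds. Put

$$
\kappa=\frac L\mu,\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \kappa_R=\frac{\cosh R\omega+1}{\cosh R\omega-1}.
$$

Our main result is that the least worst-case bias among $R$-round spectral protocols with conditioning at most $\chi$ equals

$$
\mathfrak b_R(\chi)=\frac{\kappa_R-\chi}{2\sqrt{\mu L\,\kappa_R\,\chi}},\qquad 1\le\chi\le\kappa_R. \tag{1}
$$

Since $\kappa_1=\kappa$, Wang's frontier is the case $R=1$. The frontier falls strictly with each further round until it reaches zero.

The same analysis solves the finite-time problem. Suppose the starting point is within distance $D$ of $x_*$ and $\zeta_*\le\zeta$. Then the minimax distance to $x_*$ after $R$ rounds is exactly

$$
\varepsilon_R(D,\zeta)=\left(\frac{\cosh^2R\omega}{D^2}+\frac{\mu L\sinh^2R\omega}{\zeta^2}\right)^{-1/2}. \tag{2}
$$

**Contributions.** First, we describe $R$-round protocols on a family of hard populations by pairs of trigonometric polynomials, and we compress those pairs to degree one (Section 3). Second, we prove (1) and give a method that attains it with one vector per client per round (Section 4). Third, we prove (2) for adaptive span protocols and for randomized oracle protocols with bounded queries. Finitely many local gradient steps approach the same value (Section 5).

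### 1.1 Related work

The closest result is the one-round frontier of Wang (2026), which builds on the surrogate view of Charles and Konečný (2021). The bias criterion, the case $R=1$ of (1), and the sharp one-round proximal bias bound for twice differentiable objectives are due to Wang. Mangold et al. (2025) expand the bias of FedAvg and reduce it by extrapolation. SCAFFOLD corrects it with control variates (Karimireddy et al., 2020).

Earlier communication lower bounds identify rates. Arjevani and Shamir (2015) show that order $\sqrt\kappa\log(1/\epsilon)$ rounds are needed under a span-type assumption. Woodworth et al. (2020) include heterogeneity. For zero-respecting methods, the heterogeneity term of their lower bound on objective error has order $(\mu\zeta^2/L^2)e^{-O(R/\sqrt\kappa)}$. As $D\to\infty$, (2) and strong convexity give at least $(2\zeta^2/L)e^{-2R\omega}$, whose prefactor is larger by order $\kappa$. Patel et al. (2026) and Tovmasyan et al. (2026) sharpen rates for particular methods under Hessian similarity, which we do not assume. We know of no earlier exact value for either of our problems with $R\ge2$.

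Our method belongs to the Peaceman–Rachford family (Peaceman and Rachford, 1955). Its constant-penalty member is FedSplit (Pathak and Wainwright, 2020), whose contraction factor $e^{-\omega}$ was established for such splittings by Giselsson and Boyd (2017). Accelerating a splitting method by varying its parameters is also an established idea (Chambolle and Pock, 2011; Davis and Yin, 2017; Chari et al., 2026). Exact complexities are known in other oracle models, including smooth strongly convex minimization (Drori and Taylor, 2022) and fixed-point iteration (Park and Ryu, 2022).

The lower bounds use three known tools. These are the angle description of two reflections (Halmos, 1969), Poisson-kernel weights on equally spaced nodes (cf. Clark, 1972), and random rotations with flat regions (Woodworth and Srebro, 2016). We prove the forms we need.

## 2 Client objectives, multi-round protocols, and comparison criteria

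### 2.1 Objective class and heterogeneity

We fix $0<\mu<L$ and positive weights $p_1,\dots,p_n$ that sum to one. A *population* consists of $\mu$-strongly convex functions $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradients. It is *quadratic* if each $f_i$ has a constant Hessian $H_i$. We write $g_i=\nabla f_i(x_*)$, so $\sum_ip_ig_i=0$. Worst cases range over the objectives and the dimension.

The weights are *balanced* if $\max_ip_i\le1/2$. Uniform weights are balanced for every $n\ge2$. Our lower bounds hold for every balanced weight vector, and our upper bounds hold for all weights.

The upper bounds rest on one standard inequality (Nesterov, 2004, Theorem 2.1.12). If $\Delta y=y-y'$ and $\Delta G=\nabla f_i(y)-\nabla f_i(y')$, then

$$
\langle\Delta G-\mu\Delta y,\;L\Delta y-\Delta G\rangle\ge0,
\quad\text{equivalently}\quad
\Big\|\Delta G-\tfrac{L+\mu}2\Delta y\Big\|\le\tfrac{L-\mu}2\|\Delta y\|. \tag{3}
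$$

Throughout, set

$$
\nu=\sqrt{\mu L},\qquad \tau=\frac{L-\mu}2,\qquad C=\cosh R\omega,\qquad S=\sinh R\omega .
$$

The definition of $\omega$ gives $\tau\cosh\omega=(L+\mu)/2$ and $\tau\sinh\omega=\nu$.

### 2.2 Protocols and their two performance criteria

An $R$-round protocol starts from a common point $x$. Each round consists of local computation followed by communication. After round $R$, the server outputs $T(x)$.

Spectral protocols are the multi-round analogue of shared filters. On a quadratic population, client $i$ starts with the vector $\nabla f_i(x)$. It may form linear combinations of stored vectors and multiply them by $q(H_i)$, for any real function $q$ on $[\mu,L]$. In each round the server broadcasts the weighted averages of finitely many client vectors. The output is $x$ plus a linear combination of broadcasts. Filters and coefficients are fixed in advance and shared by the clients, but they may change sign and vary between steps.

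By induction, every client vector has the form $q(H_i)\nabla f_i(x)+\sum_jq_j(H_i)w_j$, where the $w_j$ are earlier broadcasts. This gives the following normal form, which we take as the definition.

**Definition 1 (Spectral protocol).** An $R$-round protocol is *spectral* if, on quadratic populations, $x-T(x)$ is a fixed finite sum of terms

$$
\overline Q_k\cdots\overline Q_2\sum_ip_iq_1(H_i)\nabla f_i(x),\qquad
\overline Q_j=\sum_ip_iq_j(H_i),\qquad 1\le k\le R. \tag{4}
$$

It has *conditioning at most $\chi$* if $T$ is $\rho$-Lipschitz on every quadratic population, where $\rho=(\chi-1)/(\chi+1)$. It then has a unique fixed point $x_T$. Its *worst-case bias* $\mathcal B(T)$ is the supremum of $\|x_T-x_*\|$ over quadratic populations with $\zeta_*\le1$.

With exact gradients and full participation, this class contains $R$ rounds of FedAvg, FedProx, SCAFFOLD, and FedSplit, with or without server momentum. It also contains Wang's class. If $hq(h)$ ranges over $[m,M]$, the server step $2/(m+M)$ gives a one-round spectral protocol with the same fixed point and conditioning $M/m$.

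Span protocols form a larger class in which the coefficients are unrestricted.

**Definition 2 (Span protocol).** For a quadratic population and a starting point $x$, let $\mathcal N_0=\{0\}$. Let $\mathcal N_{i,k}$ be the smallest $H_i$-invariant subspace containing $\mathcal N_{k-1}$ and $\nabla f_i(x)$, and let $\mathcal N_k=\sum_i\mathcal N_{i,k}$. An $R$-round *span protocol* is any possibly randomized rule with $T(x)\in x+\mathcal N_R$ on quadratic populations.

Clients may therefore take arbitrarily many gradient, proximal, or Newton steps and share every resulting vector. Line searches, client-dependent filters, persistent state, and client sampling are all allowed.

## 3 Reducing many rounds to one

The difficulty is that products of noncommuting Hessians accumulate across rounds. We choose populations on which these products become trigonometric polynomials in a single angle. Averaging over suitable angles then reduces degree $R$ to degree one.

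### 3.1 A trigonometric description of protocols

Balanced weights admit unit vectors $a_1,\dots,a_n$ in a plane with $\sum_ip_ia_i=0$. To see this, let $j$ be the first index at which the partial sum of the weights exceeds $1/2$. The groups $\{i<j\}$, $\{j\}$, and $\{i>j\}$ each weigh at most $1/2$. Their weights are thus the sides of a possibly degenerate triangle, and we give each group the direction of its side.

Let $a_0\in\mathbb R^3$ be a unit normal to this plane. For an angle $\theta$, define the symmetric involution $J_i$ by

$$
J_ia_0=\cos\theta\,a_0+\sin\theta\,a_i,\qquad J_ia_i=\sin\theta\,a_0-\cos\theta\,a_i,
$$

with $J_i$ equal to the identity on $\{a_0,a_i\}^\perp$. The *block* $(\theta,\gamma)$ is the population

$$
f_i(x)=\tfrac12x^\top H_ix+\gamma a_i^\top x,\qquad H_i=\tau(\cosh\omega\,I-J_i).
$$

Its Hessians have eigenvalues $\mu$ and $L$. It has $x_*=0$ and $\zeta_*=|\gamma|$.

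Write $\mathrm i=\sqrt{-1}$. Let $\mathcal A_k$ be the vector space of pairs $(r,s)$ of real trigonometric polynomials of degree at most $k$ that satisfy

$$
r(\mathrm i\omega)+\mathrm i\nu\,s(\mathrm i\omega)=0. \tag{5}
$$

Multiplying both entries by a real trigonometric polynomial of degree at most one maps $\mathcal A_k$ into $\mathcal A_{k+1}$.

**Lemma 3 (Reachable points).**

(a) For each $R$-round spectral protocol there is a pair $(r,s)\in\mathcal A_R$, with $r$ even and $s$ odd, such that on every block $(\theta,\gamma)$ and for every real $t$,

$$
T(ta_0)=\big[(1-r(\theta))t-s(\theta)\gamma\big]a_0 .
$$

(b) Consider a direct sum of blocks $(\theta,\gamma_\theta)$ over a finite set of angles, started at $x=(t_\theta a_0)_\theta$. Every vector in $\mathcal N_R$ has $a_0$-coordinates $r(\theta)t_\theta+s(\theta)\gamma_\theta$ for some $(r,s)\in\mathcal A_R$.

*Proof.* On one block, $G_i=\nabla f_i(ta_0)$ satisfies

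$$
\begin{aligned}
G_i&=\big[\tau(\cosh\omega-\cos\theta)\,t\big]a_0+\big[-\tau\sin\theta\;t+\gamma\big]a_i,\\
J_iG_i&=\big[\tau(\cosh\omega\cos\theta-1)\,t+\sin\theta\;\gamma\big]a_0+\big[\tau\cosh\omega\sin\theta\;t-\cos\theta\;\gamma\big]a_i .
\end{aligned} \tag{6}
$$

Each bracket has the form $r(\theta)t+s(\theta)\gamma$ with degree at most one. At $\theta=\mathrm i\omega$, the four pairs $(r,s)$ equal

$$
(0,0),\qquad(-\mathrm i\nu,\,1),\qquad(\nu\sinh\omega,\ \mathrm i\sinh\omega),\qquad(\mathrm i\nu\cosh\omega,\ -\cosh\omega).
$$

All four satisfy (5), so they lie in $\mathcal A_1$.

For (a), write $q(H_i)=q_+I+q_-J_i$ with $q_\pm=(q(\mu)\pm q(L))/2$. Averaging over clients removes the $a_i$-terms in (6). The two remaining pairs have $r$ even and $s$ odd. Also, $\overline Qa_0=(q_++q_-\cos\theta)a_0$. Each further factor in (4) therefore raises the degree by at most one and preserves both parity and (5).

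For (b), fix an orthonormal basis of $\mathbb R^3$ containing $a_0$. Let $\mathcal K_k$ consist of the vectors each of whose three coordinates, viewed as a function of the block, equals $r(\theta)t_\theta+s(\theta)\gamma_\theta$ for some pair in $\mathcal A_k$. By (6), $G_i$ and $J_iG_i$ lie in $\mathcal K_1$. The entries of $J_i$ have degree at most one, so $J_i\mathcal K_{k-1}\subseteq\mathcal K_k$. Since $J_i^2=I$,

$$
\mathcal N_{i,k}=\mathcal N_{k-1}+J_i\mathcal N_{k-1}+\operatorname{span}\{G_i,J_iG_i\}.
$$

Induction gives $\mathcal N_k\subseteq\mathcal K_k$. $\square$

### 3.2 Compression to degree one

For an angle $\phi$, let $\Theta_\phi$ be the set of $R$ angles with $R\theta\equiv\phi\pmod{2\pi}$. Give it the probability weights

$$
P_\phi(\theta)\propto\frac1{\cosh\omega-\cos\theta},
$$

and write $\mathbb E_\phi$ for the corresponding mean. This averaging turns a polynomial of degree $R$ in $\theta$ into one of degree one in $\phi$. It moves the evaluation point in (5) from $\mathrm i\omega$ to $\mathrm iR\omega$.

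**Lemma 4 (Compression).** For every real trigonometric polynomial $v$ of degree at most $R$, there are real numbers $v_0,v_1,v_2$ such that

$$
\mathbb E_\phi v=v_0+v_1\cos\phi+v_2\sin\phi\ \ \text{for all }\phi,\qquad
v(\mathrm i\omega)=v_0+Cv_1+\mathrm iSv_2 .
$$

If $v$ is even, then $v_2=0$. If $v$ is odd, then $v_0=v_1=0$.

*Proof.* Let $m_k=\mathbb E_\phi e^{\mathrm ik\theta}$. Then $m_0=1$ and $m_R=e^{\mathrm i\phi}$. For $0<k<R$, the quantity $2\cosh\omega\,m_k-m_{k-1}-m_{k+1}$ is a multiple of $\sum_{\theta\in\Theta_\phi}e^{\mathrm ik\theta}$, which is zero. Solving this recurrence with its two boundary values gives

$$
m_k=\frac{\sinh((R-k)\omega)+e^{\mathrm i\phi}\sinh k\omega}{S},\qquad0\le k\le R .
$$

For $v=\cos k\theta$, take $(v_0,v_1,v_2)=(\sinh((R-k)\omega),\sinh k\omega,0)/S$. The subtraction formula for $\sinh$ gives $v_0+Cv_1=\cosh k\omega=v(\mathrm i\omega)$.

For $v=\sin k\theta$, take $(v_0,v_1,v_2)=(0,0,\sinh k\omega)/S$. Then $\mathrm iSv_2=v(\mathrm i\omega)$. The general case follows by linearity. $\square$

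## 4 The exact frontier and the method that attains it

### 4.1 Splitting with a varying penalty

The optimal protocol $T_\lambda$ has one parameter $\lambda\in[0,\infty]$. Start from $x_0=x$, control variates $u_{i,0}=0$, and penalty $\lambda_0=\lambda$. For $k=0,\dots,R-1$, compute

$$
\begin{aligned}
\lambda_{k+1}&=\frac{2\mu L+(L+\mu)\lambda_k}{L+\mu+2\lambda_k},\\
y_i&=\operatorname*{arg\,min}_y\Big\{f_i(y)-u_{i,k}^\top y+\tfrac{\lambda_k}2\|y-x_k\|^2\Big\},\\
z_i&=y_i-\nabla f_i(y_i)/\lambda_{k+1},\\
x_{k+1}&=\sum_ip_iz_i,\qquad u_{i,k+1}=\lambda_{k+1}(x_{k+1}-z_i).
\end{aligned} \tag{7}
$$

The output is $T_\lambda(x)=x_R$. For $\lambda=\infty$, the first round uses $y_i=x$ and $\lambda_1=(L+\mu)/2$.

Clients send only $z_i$. On quadratics,

$$
y_i-x=(H_i+\lambda_kI)^{-1}\big(u_{i,k}+\lambda_k(x_k-x)-\nabla f_i(x)\big),
$$

so $T_\lambda$ is spectral. For $R=1$ it is the proximal filter with a server step. For $\lambda=\nu$ the penalty stays constant, and (7) is FedSplit.

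**Proposition 5 (Contraction and error).** For every population, all weights, and all $x,x'$,

$$
\|T_\lambda(x)-T_\lambda(x')\|\le\frac{\lambda\|x-x'\|}{\lambda C+\nu S},\qquad
\|T_\lambda(x)-x_*\|\le\frac{\sqrt{\lambda^2\|x-x_*\|^2+\zeta_*^2}}{\lambda C+\nu S}. \tag{8}
$$

At $\lambda=\infty$, the right sides are read as limits.

*Proof.* Let $\lambda$ be finite. Compare two runs of (7) whose initial control variates have weighted mean zero, and write $\Delta$ for differences between the runs. The update preserves the zero mean, so for either sign

$$
E_k:=\lambda_k^2\|\Delta x_k\|^2+\sum_ip_i\|\Delta u_{i,k}\|^2=\sum_ip_i\|\Delta u_{i,k}\pm\lambda_k\Delta x_k\|^2 .
$$

The local optimality condition and the update give, respectively,

$$
\nabla f_i(y_i)+\lambda_ky_i=u_{i,k}+\lambda_kx_k,\qquad
\nabla f_i(y_i)-\lambda_{k+1}y_i=u_{i,k+1}-\lambda_{k+1}x_{k+1}. \tag{9}
$$

Set $c_k=(L-\mu)/(L+\mu+2\lambda_k)$. The schedule satisfies $\lambda_{k+1}-c_k\lambda_k=(1+c_k)\mu$ and $\lambda_{k+1}+c_k\lambda_k=(1-c_k)L$. Factoring a difference of squares therefore gives

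$$
c_k^2\|\Delta G+\lambda_k\Delta y\|^2-\|\Delta G-\lambda_{k+1}\Delta y\|^2
=(1-c_k^2)\langle\Delta G-\mu\Delta y,\;L\Delta y-\Delta G\rangle . \tag{10}
$$

Apply this with $\Delta y=\Delta y_i$ and $\Delta G=\Delta\nabla f_i(y_i)$. The right side is nonnegative by (3). Averaging and using (9) yields $E_{k+1}\le c_k^2E_k$.

To multiply these factors, define

$$
\alpha_k=\nu\cosh k\omega+\lambda\sinh k\omega,\qquad\beta_k=\lambda\cosh k\omega+\nu\sinh k\omega .
$$

They satisfy $\alpha_{k+1}=\alpha_k\cosh\omega+\beta_k\sinh\omega$ and $\beta_{k+1}=\beta_k\cosh\omega+\alpha_k\sinh\omega$. Also,

$$
\lambda_{k+1}=\nu\,\frac{\lambda_k\cosh\omega+\nu\sinh\omega}{\nu\cosh\omega+\lambda_k\sinh\omega},\qquad
c_k=\frac{\nu}{\nu\cosh\omega+\lambda_k\sinh\omega}.
$$

Induction gives $\lambda_k=\nu\beta_k/\alpha_k$ and $c_k=\alpha_k/\alpha_{k+1}$. Hence

$$
\|\Delta x_R\|\le\frac{\sqrt{E_R}}{\lambda_R}\le\frac{\nu\sqrt{E_0}}{\alpha_R\lambda_R}=\frac{\sqrt{E_0}}{\lambda C+\nu S}. \tag{11}
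$$

Two runs with zero initial control variates give the first bound in (8). The run with $x_k=x_*$ and $u_{i,k}=g_i$ is stationary, and comparison with it gives the second.

For $\lambda=\infty$, inequality (3) and the second identity in (9) give $E_1\le\tau^2\|\Delta x_0\|^2$. Apply (11) to the remaining $R-1$ rounds, with initial penalty $\tau\cosh\omega$. The denominator is $\tau\cosh\omega\cosh((R-1)\omega)+\tau\sinh\omega\sinh((R-1)\omega)=\tau C$. Thus $\|\Delta x_R\|\le\|\Delta x_0\|/C$. $\square$

### 4.2 The minimax bias–conditioning frontier for R rounds

The reduction of Section 3 shows that no spectral protocol improves on (7). Substituting $C=(\kappa_R+1)/(\kappa_R-1)$ and $\rho=(\chi-1)/(\chi+1)$ rewrites (1) as

$$
\mathfrak b_R(\chi)=\frac{1-\rho C}{\nu S\sqrt{1-\rho^2}},\qquad0\le\rho\le1/C. \tag{12}
$$

**Theorem 6 (Exact multi-round frontier).** Fix balanced weights, $R\ge1$, and $\chi\in[1,\kappa_R]$. Among $R$-round spectral protocols with conditioning at most $\chi$,

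$$
\min_T\mathcal B(T)=\mathfrak b_R(\chi)=\frac{\kappa_R-\chi}{2\sqrt{\mu L\,\kappa_R\,\chi}} .
$$

The lower bound holds in dimension three. The minimum is attained by $T_\lambda$ with $\lambda=\rho\nu S/(1-\rho C)\in[0,\infty]$. On every smooth strongly convex population, with any weights, this protocol is $\rho$-Lipschitz and has bias at most $\mathfrak b_R(\chi)\zeta_*$.

*Proof.* For the lower bound, let $B=\mathcal B(T)$, which we may assume finite. Take $(r,s)$ from Lemma 3(a), and use the blocks with $\gamma=1$. The Lipschitz condition gives $|1-r(\theta)|\le\rho$. The fixed point is $-(s(\theta)/r(\theta))a_0$, so

$$
1-\rho\le r(\theta)\le1+\rho,\qquad s(\theta)\le B\,r(\theta)\qquad\text{for all }\theta. \tag{13}
$$

Apply Lemma 4 to $r$ and $s$. Parity and (5) give

$$
\mathbb E_\phi r=r_0+r_1\cos\phi,\qquad\mathbb E_\phi s=s_2\sin\phi,\qquad\nu Ss_2=r_0+Cr_1 .
$$

Taking $\phi=0$ and $\phi=\pi$ shows that $r_0\pm r_1\in[1-\rho,1+\rho]$. Therefore $r_0>0$ and $(r_0-r_1)/(r_0+r_1)\le\chi$. Equivalently, $\xi:=-r_1/r_0\le\rho$.

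Now average the second inequality in (13) at $\phi=\arccos\rho$. This gives $s_2\sqrt{1-\rho^2}\le B(r_0+\rho r_1)$, and hence

$$
B\ge\frac{\sqrt{1-\rho^2}}{\nu S}\cdot\frac{1-\xi C}{1-\xi\rho}.
$$

Because $C>\rho$, the last fraction decreases in $\xi$ on $\xi\le\rho$. Its value at $\xi=\rho$ gives $B\ge\mathfrak b_R(\chi)$ by (12).

For the upper bound, insert the stated $\lambda$ into (8). The Lipschitz constant becomes $\rho$, and

$$
\|T_\lambda(x)-x_*\|^2\le\rho^2\|x-x_*\|^2+(1-\rho^2)\,\mathfrak b_R(\chi)^2\zeta_*^2. \tag{14}
$$

Since $\rho<1$, there is a unique fixed point. Evaluating (14) there bounds its bias by $\mathfrak b_R(\chi)\zeta_*$. $\square$

The theorem strengthens the earlier frontier even at $R=1$, because the adversary no longer chooses the weights. Two equally weighted clients already force the full bias.

## 5 Minimax error beyond spectral protocols and with inexact solves

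A fixed-point criterion describes a protocol that restarts from the server model every $R$ rounds. To cover arbitrary memory and adaptivity, we now treat a whole run as one protocol and measure its final error.

### 5.1 Adaptive and client-dependent protocols

A single population defeats all span protocols at once.

**Theorem 7 (Exact minimax error).** Fix balanced weights, $R\ge1$, and $D,\zeta>0$.

(a) There is a quadratic population in dimension $12R$, with $\zeta_*=\zeta$, and a starting point with $\|x-x_*\|=D$, on which every $R$-round span protocol satisfies $\|T(x)-x_*\|\ge\varepsilon_R(D,\zeta)$.

(b) With $\lambda=C\zeta^2/(\nu SD^2)$, we have $\|T_\lambda(x)-x_*\|\le\varepsilon_R(D,\zeta)$ on every smooth strongly convex population with $\zeta_*\le\zeta$ and $\|x-x_*\|\le D$.

*Proof.* For (b), the stated $\lambda$ satisfies

$$
\frac{\lambda^2D^2+\zeta^2}{(\lambda C+\nu S)^2}=\frac{D^2\zeta^2}{C^2\zeta^2+\nu^2S^2D^2}=\varepsilon_R(D,\zeta)^2, \tag{15}
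$$

so the claim follows from (8).

For (a), take the direct sum of the following $4R$ blocks, and start at $x=(t_\theta a_0)_\theta$.

| Angles | $t_\theta^2$ | $\gamma_\theta^2$ |
|---|---|---|
| $\Theta_0$ | $D^2\,\frac{C+1}{2C}\,P_0(\theta)$ | $0$ |
| $\Theta_\pi$ | $D^2\,\frac{C-1}{2C}\,P_\pi(\theta)$ | $0$ |
| $\Theta_{\pm\pi/2}$ | $0$ | $\frac12\zeta^2P_{\pm\pi/2}(\theta)$ |

Then $x_*=0$, $\|x\|=D$, and $\zeta_*=\zeta$. By Lemma 3(b), the output has $a_0$-coordinates $v(\theta)t_\theta+s(\theta)\gamma_\theta$, where $v=1+r$ and $(r,s)\in\mathcal A_R$. By Lemma 4, the real part of (5) reads

$$
v_0+Cv_1-\nu Ss_2=1. \tag{16}
$$

Discard the other coordinates. Apply Jensen's inequality first within each set of angles and then across the sets:

$$
\begin{aligned}
\|T(x)\|^2&\ge D^2\Big[\tfrac{C+1}{2C}(v_1+v_0)^2+\tfrac{C-1}{2C}(v_1-v_0)^2\Big]
+\tfrac{\zeta^2}2\big[(s_2+s_0)^2+(s_2-s_0)^2\big]\\
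&\ge\frac{D^2}{C^2}(v_0+Cv_1)^2+\zeta^2s_2^2 .
\end{aligned}
$$

Cauchy–Schwarz applied to (16) now gives $1\le(C^2/D^2+\nu^2S^2/\zeta^2)\|T(x)\|^2$. $\square$

Inverting (2) gives the exact round complexity. The least number of rounds that guarantees error at most $\epsilon\in(0,D)$ is

$$
\left\lceil\frac1\omega\operatorname{arsinh}\sqrt{\frac{D^2/\epsilon^2-1}{1+\mu LD^2/\zeta^2}}\ \right\rceil .
$$

The two extreme schedules need no knowledge of $D$, $\zeta$, or $R$. The choice $\lambda=0$ gives error at most $\zeta_*/(\nu S)$ from any starting point. The choice $\lambda=\infty$ gives the Chebyshev bound $\|x-x_*\|/C$ at any heterogeneity. Letting $D\to\infty$ or $\zeta\to\infty$ in Theorem 7 shows that both constants are optimal.

The frontier itself extends to span protocols when it is stated as a guarantee for one cycle of $R$ rounds.

**Corollary 8 (The frontier for adaptive protocols).** Fix balanced weights, $\chi\in[1,\kappa_R]$, and $B\ge0$. Suppose an $R$-round span protocol satisfies

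$$
\mathbb E\|T(x)-x_*\|^2\le\rho^2\|x-x_*\|^2+(1-\rho^2)B^2\zeta_*^2
$$

for all quadratic populations and all $x$. Then $B\ge\mathfrak b_R(\chi)$, and (14) attains this value.

*Proof.* For $0<\rho<1/C$, take $\zeta=1$ and choose $D$ so that the values of $\lambda$ in Theorems 6 and 7 agree. Then (15) gives $\varepsilon_R^2=\rho^2D^2+(1-\rho^2)\mathfrak b_R(\chi)^2$, and Theorem 7(a) applies. For $\rho=0$, let $D\to\infty$. For $\rho=1/C$, the bound is zero. $\square$

### 5.2 Randomized protocols without a span condition

The span condition can be replaced by oracle access. A query by client $i$ consists of a point $w$ and a penalty $\ell\in[0,\infty]$. The answer is $(y,f_i(y),\nabla f_i(y))$, where $y$ minimizes $f_i+\frac\ell2\|\cdot-w\|^2$. For $\ell=\infty$ we set $y=w$, which gives an ordinary gradient query.

In an *oracle protocol*, each client makes at most $K$ queries per round, all with $\|w-x\|\le\Lambda$. The constants $K$ and $\Lambda$ are arbitrary but independent of $d$. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and the client's own previous answers. The output is any measurable function of the seed and all answers.

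**Theorem 9 (Oracle minimax error).** For balanced weights,

$$
\min_T\ \sup\ \mathbb E\|T(x)-x_*\|=\varepsilon_R(D,\zeta).
$$

The minimum is over $R$-round oracle protocols. The supremum is over smooth strongly convex populations of all dimensions with $\|x-x_*\|\le D$ and $\zeta_*\le\zeta$.

Appendix A proves this by hiding a small perturbation of the population from Theorem 7 in a random subspace.

### 5.3 Inexact local solves

Exact proximal solves are not essential. Suppose clients use arbitrary points $y_i$ in (7) and evaluate $\nabla f_i(y_i)$ to form $z_i$. Define the residual in round $k$ by

$$
\delta_k^2=\sum_ip_i\|\nabla f_i(y_i)-u_{i,k}+\lambda_k(y_i-x_k)\|^2 .
$$

**Proposition 10 (Residual bound).** For finite $\lambda$,

$$
\|x_R-x_*\|\le\frac{\sqrt{\lambda^2\|x-x_*\|^2+\zeta_*^2}+\sum_{k<R}\big(\cosh k\omega+\frac\lambda\nu\sinh k\omega\big)\delta_k}{\lambda C+\nu S}.
$$

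Suppose also that $\lambda>0$ and that each client takes $K$ gradient steps on its subproblem, starting at $x_k$ with step size $2/(L+\mu+2\lambda_k)$. Set $\underline\lambda=\min\{\lambda,\nu\}$. Then the second bound in (8) holds after multiplication by

$$
\left[1+\sqrt{1+L^2/\underline\lambda^2}\,\Big(\frac{L-\mu}{L+\mu+2\underline\lambda}\Big)^K\right]^R .
$$

Appendix B gives the proof. Gradient evaluations alone therefore approach the minimax error geometrically in $K$.

## 6 Illustrations and limitations

### 6.1 An exact example

The choice $\mu=1$, $L=9$ gives $\nu=3$ and $e^\omega=2$, so the formulas can be evaluated by hand.

| $R$ | Best conditioning at zero bias, $\kappa_R$ | Least bias at $\chi=1$ | Least bias at $\rho=2^{-R}$ |
|---|---|---|---|
| 1 | $9$ | $4/9$ | $1/(3\sqrt3)$ |
| 2 | $25/9$ | $8/45$ | $1/(3\sqrt{15})$ |
| 3 | $81/49$ | $16/189$ | $1/(3\sqrt{63})$ |

The last column compares protocols with the same contraction per round. A repeated one-round filter that halves distances has worst-case bias at least $1/(3\sqrt3)$. An $R$-round protocol with the same speed has bias $1/(3\sqrt{4^R-1})$.

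The entry $8/45$ can be checked directly. For $\lambda=0$ the penalties are $0$, $9/5$, and $45/17$. On the block $(\theta,1)$, recursion (7) gives $x_1=-\frac49\sin\theta\,a_0$ and $x_2=-\frac8{45}\sin2\theta\,a_0$. Equality holds at $\theta=\pi/4$.

### 6.2 Scope and limitations

The fixed-point lower bound in Theorem 6 concerns spectral protocols. For adaptive or client-dependent protocols we prove the finite-time statements of Section 5, and we do not claim that their fixed points obey (1). The lower bounds leave open the case in which one client has more than half the weight. Some restriction on access is necessary, since clients that transmit their entire objectives finish in one round.

The analysis uses exact gradients and measures distance to the minimizer. It does not exploit Hessian similarity or give the exact error for a prescribed number of local gradient steps. The schedule requires $\mu$ and $L$, and the tuning in Theorem 7 also requires $R$ and $\zeta/D$.

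**Conclusion.** In the worst case, $R$ rounds act like one round with $\omega$ replaced by $R\omega$ and $\sqrt{\mu L}$ unchanged. This gives the bias–conditioning frontier for every round budget and the exact minimax error of a complete run. One family of penalty schedules attains both.

## Appendix A. The minimax error of oracle protocols

We first check that the optimal protocol makes bounded queries. We then transfer the lower bound of Theorem 7, following the random-rotation method of Woodworth and Srebro (2016).

**Attainment.** The protocol of Theorem 7(b) makes one query per round, at $w=x_k+u_{i,k}/\lambda_k$. The closed form for the penalties gives

$$
\lambda_k-\nu=(\lambda-\nu)\,\nu e^{-k\omega}/\alpha_k . \tag{17}
$$

Since $\alpha_k\ge\nu$, each $\lambda_k$ lies between $\lambda>0$ and $\nu$. Comparison with the stationary run gives $\sqrt{p_i}\,\lambda_k\|w-x_*\|\le\sqrt{E_k}+\zeta$, and $E_k\le\lambda^2D^2+\zeta^2$. The queries are therefore bounded independently of $d$.

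**A hidden population.** Fix an oracle protocol and translate the starting point to the origin. Projecting the output onto the ball of radius $D$ cannot increase its error, so assume that the output $\hat x$ lies in this ball.

Write $\varepsilon=\varepsilon_R(D,\zeta)$ and $m=12R$, and fix $\eta\in(0,1/2)$. Take the population of Theorem 7(a) for the budgets $(1-\eta)D$ and $(1-\eta)\zeta$, translated to start at zero. Up to constants, its objectives are

$$
\tfrac\mu2\|y\|^2+\tfrac{L-\mu}2\|\Pi_iy\|^2+G_i^\top y,
$$

where $\Pi_i=(I-J_i)/2$ is an orthogonal projection. Its minimizer $y_*$ has distance at least $(1-\eta)\varepsilon$ from $\mathcal N_R$.

The spaces $\mathcal N_{i,1}\subseteq\dots\subseteq\mathcal N_{i,R}$ are $\Pi_i$-invariant. Choose an orthonormal basis $(b_{ij})_j$ of the range of $\Pi_i$ adapted to the nested spaces $\Pi_i\mathcal N_{i,k}$. For every $k$, each $b_{ij}$ then either belongs to $\mathcal N_{i,k}$ or is orthogonal to it.

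Let $U:\mathbb R^m\to\mathbb R^d$ be a uniformly random linear isometry, with $d>m$. Set $\psi(t)=\frac12(|t|-\sigma)_+^2$ and

$$
f_i^U(y)=\tfrac\mu2\|y\|^2+(L-\mu)\sum_j\psi(\langle Ub_{ij},y\rangle)+\langle UG_i,y\rangle .
$$

These functions are $\mu$-strongly convex and $L$-smooth. At $\sigma=0$, the minimizer is $Uy_*$ and the heterogeneity is $(1-\eta)\zeta$.

A positive $\sigma$ changes each gradient by at most $L\sigma\sqrt m$, uniformly in $y$. It therefore moves the minimizer by at most $\kappa\sigma\sqrt m$ and changes the heterogeneity by at most $(1+\kappa)L\sigma\sqrt m$. Fix $\sigma>0$, independently of $d$ and $U$, so that both budgets hold and $\|x_*-Uy_*\|\le\eta\varepsilon$.

**A truncated run.** Let $f_{i,k}^U$ be $f_i^U$ with the terms $b_{ij}\perp\mathcal N_{i,k}$ removed. It depends on $U$ only through the restriction $U|_{\mathcal N_{i,k}}$. In the *truncated run*, the round-$k$ queries of client $i$ are answered using $f_{i,k}^U$.

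We have $\mathcal N_{i',k-1}\subseteq\mathcal N_{i,k}$ for all clients $i,i'$. By induction, each point $y$ returned to client $i$ in round $k$ of the truncated run is determined by the seed and $U|_{\mathcal N_{i,k}}$. The output of that run is determined by the seed and $U|_{\mathcal N_R}$.

Every returned point has norm at most $\Lambda'=\Lambda+\max_i\|G_i\|/\mu$. This is immediate for $\ell=\infty$. For finite $\ell$, the subproblem is $(\mu+\ell)$-strongly convex and has gradient $UG_i-\ell w$ at zero, which gives the bound.

**The two runs agree.** Let $b\perp\mathcal N_{i,k}$ be a unit vector. Conditional on the seed and $U|_{\mathcal N_{i,k}}$, the vector $Ub$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. Thus $\mathbb E\langle Ub,y\rangle^2\le\Lambda'^2/(d-m)$ for each point $y$ returned to client $i$ in round $k$.

By Markov's inequality and a union bound, every removed term satisfies $|\langle Ub_{ij},y\rangle|\le\sigma$ at the corresponding returned points, except with probability at most

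$$
\pi_d=\frac{nRKm\,\Lambda'^2}{\sigma^2(d-m)} .
$$

On this good event, the removed terms and their gradients vanish at those points. Each returned point then satisfies the optimality condition of the true subproblem, with the same function value and gradient. By induction over the queries, the true and truncated runs coincide.

**The error.** Choose a unit vector $b\perp\mathcal N_R$ with $\langle b,y_*\rangle\ge(1-\eta)\varepsilon$. In the truncated run, conditional symmetry gives $\mathbb E\langle Ub,\hat x\rangle=0$. In the true run this expectation is therefore at most $2D\pi_d$. Hence

$$
\mathbb E\|\hat x-x_*\|\ge\mathbb E\langle Ub,x_*-\hat x\rangle\ge(1-2\eta)\varepsilon-2D\pi_d .
$$

Some fixed $U$ gives at least this expected error. Letting $d\to\infty$ and then $\eta\to0$ proves Theorem 9. $\square$

## Appendix B. Residuals and finite local work

Both claims of Proposition 10 follow by perturbing the energy inequality. Compare the inexact run with the stationary run. The residual is added to the right side of the first identity in (9), and the second identity is unchanged. Equation (10) and the triangle inequality give

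$$
\sqrt{E_{k+1}}\le c_k\big(\sqrt{E_k}+\delta_k\big). \tag{18}
$$

Since $c_k=\alpha_k/\alpha_{k+1}$, summation yields $\alpha_R\sqrt{E_R}\le\nu\sqrt{E_0}+\sum_{k<R}\alpha_k\delta_k$. Dividing by $\alpha_R\lambda_R=\nu(\lambda C+\nu S)$ proves the first claim.

For the second claim, let $h$ be a client's subproblem in round $k$. One local step has displacement $\Delta y=-2\nabla h(y)/(L+\mu+2\lambda_k)$. With $\Delta G=\nabla f_i(y+\Delta y)-\nabla f_i(y)$,

$$
\nabla h(y+\Delta y)=\Delta G-\tfrac{L+\mu}2\Delta y .
$$

By (3), this vector has norm at most $\tau\|\Delta y\|=c_k\|\nabla h(y)\|$.

The initial residuals are $\nabla f_i(x_k)-u_{i,k}$. Their weighted root-mean-square norm is at most

$$
L\|x_k-x_*\|+\Big(\sum_ip_i\|u_{i,k}-g_i\|^2\Big)^{1/2}\le\sqrt{1+L^2/\lambda_k^2}\,\sqrt{E_k}.
$$

Thus $\delta_k\le c_k^K\sqrt{1+L^2/\lambda_k^2}\,\sqrt{E_k}$. Equation (17) gives $\lambda_k\ge\underline\lambda$. Substituting into (18) and multiplying over the $R$ rounds gives the stated factor. $\square$
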